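# Optimal Learning Rates for Kernel Partial Least Squares with Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Zhou proved that kernel partial least squares with one response, stopped by cross-validation, learns at the optimal rate. With several responses the method is no longer a conjugate gradient iteration, and its two standard forms, SIMPLS and NIPALS, differ. We prove that kernel SIMPLS with cross-validation attains the minimax rate jointly in the sample size $N$ and the number $q$ of responses. For bounded outputs, each normalized linear combination of the responses is learned at the scalar rate, with a constant independent of $q$. For $q=1$ our bound replaces the factor $\log^6(1/\delta)$ of Lin and Zhou by an additive term $\log(1/\delta)/N$. In contrast, NIPALS can miss the optimal rate by a power of $N$ with only two responses, however it is stopped. The upper bounds rest on a triangular operator equation for the SIMPLS weights, which takes the place of orthogonal polynomials.

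**Keywords** Learning theory · Kernel partial least squares · Vector-valued regression · SIMPLS · NIPALS · Cross-validation

**Mathematics Subject Classification** 68T05 · 62G08 · 65F10

## 1 Introduction

*Partial least squares* [21] regresses a block of responses on a few uncorrelated components of the input, each chosen for its covariance with the responses. The components are shared by all the responses, and the kernel version of Rosipal and Trejo [17] was formulated in this generality. The known learning rates, however, concern a single response. This paper determines what happens with several.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(\cdot,x)$. Rescaling $K$ changes none of the estimators below, so we assume $K(x,x)\le1$. The Euclidean norm is $|\cdot|$. We identify a function $f\in\mathcal H_K^q$ with the operator $c\mapsto\langle c,f(\cdot)\rangle$ from $\mathbb R^q$ to $\mathcal H_K$. Operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_{HS}$. For a sample $D=\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times\mathbb R^q$, put

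$$L_{K,D}w=\frac1n\sum_{i=1}^n w(x_i)K_{x_i}\quad(w\in\mathcal H_K),\qquad f_{K,D}=\frac1n\sum_{i=1}^n y_iK_{x_i}\in\mathcal H_K^q .$$

The kernel form of de Jong's *SIMPLS* [7] chooses weight functions $w_1,w_2,\dots$ successively. The function $w_j$ attains

$$\sigma_j=\max\Big\{\Big|\frac1n\sum_{i=1}^n w(x_i)y_i\Big| :\ \|w\|_K\le1,\ \ \sum_{i=1}^n w(x_i)w_k(x_i)=0\ \text{ for all }k<j\Big\}. \tag{1}$$

Ties are broken in any measurable way. The process ends at the first $\bar m$ with $\sigma_{\bar m+1}=0$. The score vectors $(w_j(x_i))_i$, $j\le\bar m$, are nonzero and orthogonal, so $\bar m\le n$. With $W_m=\operatorname{span}\{w_1,\dots,w_m\}$, define

$$f^{[0]}_{D,m}=\arg\min_{f\in W_m^q}\sum_{i=1}^n|y_i-f(x_i)|^2,\qquad f^{[1]}_{D,m}=\arg\min_{f\in W_m^q}\|L_{K,D}f-f_{K,D}\|_{HS}. \tag{2}$$

The first is the SIMPLS estimator, and the second is its minimal residual companion.

*NIPALS*, the form used in [17], builds other spaces $\widetilde W_m$, starting from $\widetilde W_0=\{0\}$. If $\tilde f_{D,m}$ is the least squares fit in $\widetilde W_m^q$, then $\widetilde W_{m+1}$ is obtained by adjoining a leading left singular vector of $f_{K,D}-L_{K,D}\tilde f_{D,m}$, as long as this operator is nonzero.

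For $q=1$ both constructions give the Krylov spaces of $L_{K,D}$ and $f_{K,D}$. The estimators (2) are then scalar kernel partial least squares (KPLS) and the kernel minimal residual method (KMR). Blanchard and Krämer proved consistency of the former [1] and nearly optimal rates for the latter [2]. Lin and Zhou [13] obtained optimal rates for both under cross-validation. Further work treats dependent data [18], random projections and targets outside $\mathcal H_K$ [12], and oracle inequalities and comparisons with gradient flow [10,11].

All these papers rely on scalar residual polynomials, which do not describe either algorithm when $q\ge2$. In that case SIMPLS has been related to envelope models in fixed dimension [6], but we know of no nonparametric learning rate for SIMPLS or NIPALS.

We show that the theorem of [13] extends, in a sharper form, to SIMPLS with any number of responses, and that it fails for NIPALS. The main new tool is an exact triangular equation for the weights in (1). Grouping the weights by the size of $\sigma_j$ turns it into a Gronwall inequality in which neither $q$ nor the number of components appears. The surrounding scheme is borrowed: the splitting of the error into low and high frequencies comes from [8,2], and the passage from minimal residual to least squares follows the plan of [13].

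## 2 Main Results

Let $D$ consist of $N$ independent observations from a probability measure $\rho$ on $\mathcal X\times\mathbb R^q$, with marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. Write $\|f\|_\rho^2=\int|f|^2d\rho_X$. The integral operator $L_Kf=\int f(x)K_x\,d\rho_X$ acts on vector-valued functions coordinatewise.

Our *regularity condition* asks every normalized combination of the responses to satisfy the scalar condition of [13]. For some $r\ge1/2$ and $R>0$,

$$f_\rho=L_K^rh_\rho,\qquad \|\langle c,h_\rho\rangle\|_\rho\le R\quad\text{whenever }|c|=1. \tag{3}$$

The *complexity condition* is the usual one. For some $0<s\le1$,

$$\mathcal N(\lambda):=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-s},\qquad\lambda>0. \tag{4}$$

On the outputs we assume that, almost surely,

$$|f_\rho(x)|\le M,\qquad E\big[e^{\langle c,y-f_\rho(x)\rangle}\,\big|\,x\big]\le e^{M^2|c|^2/2}\quad\text{for all }c\in\mathbb R^q. \tag{5}$$

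This allows independent Gaussian noise of variance $M^2$ in each response. By Hoeffding's lemma it also holds when $|y|\le M$. Put $\bar q=0$ if $|y|\le M$ almost surely, and $\bar q=q$ otherwise, and set

$$\varepsilon_{N,\delta}=N^{-\frac{2r}{2r+s}}+\frac{\bar q+\log(2/\delta)}{N}.$$

The components are always extracted from all the responses, but their number may be tuned for only some of them. We therefore fix an orthogonal projection $P$ on $\mathbb R^q$ of rank $p\ge1$, and write $Pf$ for $x\mapsto Pf(x)$. The main cases are $P=I$ and $p=1$. Let $\pi_M$ be the nearest point projection onto the ball of radius $M$ in $\mathbb R^q$.

**Definition 1** Let $N$ be even and split $D$ into halves $D_1$ and $D_2$. For $v\in\{0,1\}$, compute the estimators (2) from $D_1$ and choose

$$m^*\in\arg\min_{0\le m\le\bar m}\ \sum_{(x,y)\in D_2}\big|\pi_MPf^{[v]}_{D_1,m}(x)-Py\big|^2 .$$

For $q=1$ this gives the estimators of [13]. The following two theorems are proved in Section 5.

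**Theorem 1** *Assume (3), (4) and (5), and let $v\in\{0,1\}$. For every $0<\delta<1$, with confidence at least $1-\delta$,*

$$\big\|\pi_MPf^{[v]}_{D_1,m^*}-Pf_\rho\big\|_\rho^2\le C\min\Big\{p\,\varepsilon_{N,\delta},\ \varepsilon_{N,\delta}^{\,1-\frac s{2r}}\Big\}. \tag{6}$$

*If $P=I$ and $q\le N$, then*

$$E\big\|\pi_Mf^{[v]}_{D_1,m^*}-f_\rho\big\|_\rho^2\le C\,\Psi_{N,q},\qquad \Psi_{N,q}:=\min\Big\{qN^{-\frac{2r}{2r+s}},\ \Big(\frac qN\Big)^{1-\frac s{2r}}\Big\}. \tag{7}$$

*The constant $C$ depends only on $r,s,R,C_0,M$. In particular, it does not depend on $q$.*

**Theorem 2** *Let $r\ge1/2$ and $0<s\le1$. Call $\rho$ admissible if (3), (4) and (5) hold with $R=M=1$ and $C_0=3$. There are $c_0,\eta>0$, depending only on $r$ and $s$, such that the following hold for all sufficiently large $N$.*

*(a) For every $q\le N$ there is a kernel on a finite set for which every estimator $\hat f$ satisfies*

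$$\sup_{\rho\ \mathrm{admissible}}E\|\hat f-f_\rho\|_\rho^2\ge c_0\Psi_{N,q}.$$

*(b) For $q=2$ there are a kernel on a finite set and an admissible $\rho$ with $|y|\le1$ such that, with probability tending to one as $N\to\infty$, the NIPALS estimators satisfy*

$$\min_m\|\pi_1\tilde f_{D,m}-f_\rho\|_\rho^2\ge N^{-\frac{2r}{2r+s}+\eta}.$$

We first compare (6) with the scalar results. For $q=1$ and $|y|\le M$, the bound of [13, Theorem 1] has order

$$N^{-\frac{2r}{2r+s}}\log^6\frac{12}\delta+\frac{\log N}N .$$

The bound of [2, Theorem 3.1] for KMR has order $(N^{-1}\log^2(6/\delta))^{2r/(2r+s)}$, with a stopping rule that depends on $r$, $s$ and $\delta$. For $p=1$, $|y|\le M$ and *any* $q$, (6) gives

$$C\Big(N^{-\frac{2r}{2r+s}}+\frac{\log(2/\delta)}N\Big).$$

The optimal rate thus holds with confidence $1-2\exp(-N^{s/(2r+s)})$, however many other responses take part in the choice of the components. The second term is the one already incurred in estimating a single mean.

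For the total error, Theorem 2(a) shows that (7) is minimax optimal in both $N$ and $q$. When $q\gg N^{s/(2r+s)}$, it is of smaller order than the sum of $q$ scalar bounds. Sharing components also keeps the model small: by Theorem 4 below, the rate is reached with a number of components that grows at most like $q^{s/(1+s)}\le\sqrt q$.

Two qualifications are in order. If $|y|\le M$ and (3) is strengthened to $\|h_\rho\|_\rho\le R$, linear spectral algorithms have a total error bounded independently of $q$ [4,14]. In that smaller class (6) matches their rate only when $p$ is bounded. Also, the examples in Theorem 2 depend on $N$, so both parts concern the worst case over the class on which Theorem 1 is uniform.

## 3 From Covariance Thresholds to Error Bounds

This section is deterministic. It shows that stopping when the covariance $\sigma_j$ drops below a threshold regularizes all the responses at once. Fix a sample $D$ and abbreviate

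$$A=L_{K,D},\quad A_\lambda=A+\lambda I,\quad b=f_{K,D},\quad f_m^{[v]}=f_{D,m}^{[v]},\quad \mathcal N_D(\lambda)=\operatorname{Tr}(A_\lambda^{-1}A).$$

Let $F_\mu$ be the spectral projection of $A$ for $[0,\mu]$, and $F_\mu^\perp=I-F_\mu$. By (1), the $\sigma_j$ are nonincreasing.

**Theorem 3** *Let $r\ge1/2$ and $\lambda,\Delta>0$. Suppose that $f\in\mathcal H_K^q$ satisfies*

$$\lambda^r\|A_\lambda^{1/2-r}f\|\le\Delta,\qquad\|A_\lambda^{-1/2}(b-Af)\|\le\Delta. \tag{8}$$

*Let $\hat m$ be the number of indices $j$ with $\sigma_j>\theta:=2^{r+3/2}e^{64(2r+1)}\sqrt\lambda\,\Delta$. Then, for $v\in\{0,1\}$ and every $\mu>0$,*

$$\|A_\lambda^{1/2}(f^{[v]}_{\hat m}-f)\|\le C_r\Delta,\qquad \hat m\le C_r\min\Big\{\mathcal N_D(\lambda),\ \mathcal N_D(\mu)+\frac{q\mu}\lambda\Big\},$$

*where $C_r$ depends only on $r$.*

The proof is given at the end of the section. We have not tried to optimize the numerical constants, which play no role in Definition 1.

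Let $\Pi_m$ be the orthogonal projection onto $(AW_m)^\perp$, and put $b_m=\Pi_mb$ and $G_m=b_m^*b_m$. By (2), $b_m=b-Af_m^{[1]}$. The objective in (1) is $|b^*w|$, and the orthogonality constraints say that $w=\Pi_{j-1}w$. Hence $\sigma_j=\|b_{j-1}\|$, and for $j\le\bar m$ there is a unit vector $c_j\in\mathbb R^q$ with

$$b_{j-1}c_j=\sigma_jw_j,\qquad b^*w_j=b_{j-1}^*w_j=\sigma_jc_j. \tag{9}$$

Put $a_j=1/\langle w_j,Aw_j\rangle_K$. For a given $m\le\bar m$, define $U:\mathbb R^m\to\mathcal H_K$ and $Z:\mathbb R^m\to\mathbb R^q$ by their columns, together with a diagonal matrix $\Sigma$:

$$U=\big[\sqrt{a_j}\,\sigma_jw_j\big]_{j\le m},\qquad Z=\big[\sqrt{a_j}\,c_j\big]_{j\le m},\qquad\Sigma=\operatorname{diag}(\sigma_j^2)_{j\le m}.$$

**Lemma 1** *We have*

$$U^*AU=\Sigma,\qquad (U^*U)_{ij}=\min\{\sigma_i^2,\sigma_j^2\}\,(Z^*Z)_{ij}, \tag{10}$$

$$f_m^{[0]}=UZ^*,\qquad f_m^{[1]}=UZ^*-U\Sigma^{-1}Z^*G_m, \tag{11}$$

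$$U=bZ-AUV,\qquad\text{where }V_{ij}=\big(1-\sigma_j^2/\sigma_i^2\big)_+(Z^*Z)_{ij}. \tag{12}$$

*Proof* The first identity in (10) restates the orthogonality of the scores. The ranges of the $\Pi_m$ decrease, so $b_k^*b_i=G_k$ for $i\le k$. By (9), $G_{j-1}c_j=\sigma_j^2c_j$. Thus, for $i\le j$,

$$\langle\sigma_iw_i,\sigma_jw_j\rangle_K=\langle c_i,G_{j-1}c_j\rangle=\sigma_j^2\langle c_i,c_j\rangle,$$

which completes (10).

Every $g\in W_m^q$ has the expansion $g=\sum_{i\le m}a_iw_iw_i^*Ag$. For $g=f_m^{[0]}$, the normal equations give $w_i^*Ag=w_i^*b=\sigma_ic_i^*$. For $g=f_m^{[1]}$ we have $Ag=b-b_m$, and

$$w_i^*b_m=\sigma_i^{-1}c_i^*b_{i-1}^*b_m=\sigma_i^{-1}c_i^*G_m .$$

This proves (11).

Finally, insert (11), with $j-1$ in place of $m$, into $\sigma_jw_j=bc_j-Af_{j-1}^{[1]}c_j$. We get

$$\sigma_jw_j=bc_j-A\sum_{i<j}a_i\Big(1-\frac{\sigma_j^2}{\sigma_i^2}\Big)\langle c_i,c_j\rangle\,\sigma_iw_i .$$

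Multiplying by $\sqrt{a_j}$ gives (12), because $V_{ij}=0$ for $i\ge j$. □

Equation (12) limits how fast low frequencies can build up in the weights. The next proposition, proved in the appendix, makes this quantitative.

**Proposition 1** *Let $\gamma\ge1$ and $\lambda,\theta>0$. Suppose that*

$$\|F_\mu b\|\le e^{-64\gamma}\,\theta\,\max\{1,\mu/\lambda\}^{\gamma/2}\quad\text{for all }\mu>0. \tag{13}$$

*If $m$ is the number of indices $j$ with $\sigma_j>\theta$, then*

$$\|Z\|^2\le\frac{16\gamma}\lambda,\qquad\|U\Sigma^{-1/2}\|^2\le\frac{16\gamma}\lambda,\qquad\|F_\lambda f_m^{[v]}\|\le\frac\theta\lambda\quad(v=0,1).$$

*Proof of Theorem 3.* Write $\xi=b-Af$, $\gamma=2r+1$ and $m=\hat m$. By (8),

$$\|F_\mu b\|\le(\mu+\lambda)^{r+1/2}\lambda^{-r}\Delta+(\mu+\lambda)^{1/2}\Delta\le2^{r+3/2}\sqrt\lambda\,\Delta\max\{1,\mu/\lambda\}^{\gamma/2}.$$

So Proposition 1 applies. On the low frequencies it gives, for both values of $v$,

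$$\|A_\lambda^{1/2}F_\lambda(f_m^{[v]}-f)\|\le\sqrt2\,\theta/\sqrt\lambda+2^r\Delta .$$

For the high frequencies we use $A(f_m^{[1]}-f)=\xi-b_m$ and $\|b_m\|=\sigma_{m+1}\le\theta$. Since $A_\lambda\preceq2A$ on the range of $F_\lambda^\perp$,

$$\|A_\lambda^{1/2}F_\lambda^\perp(f_m^{[1]}-f)\|\le2\|A_\lambda^{-1/2}(\xi-b_m)\|\le2\Delta+2\theta/\sqrt\lambda .$$

By (10) and (11),

$$\|A_\lambda^{1/2}F_\lambda^\perp(f_m^{[0]}-f_m^{[1]})\|\le\sqrt2\,\|\Sigma^{-1/2}Z^*G_m\|\le\sqrt2\,\theta\|Z\|\le\sqrt{32\gamma}\,\theta/\sqrt\lambda .$$

These three estimates prove the error bound.

To count the components, let $\tau_1,\dots,\tau_m$ be the eigenvalues of the compression of $A$ to $W_m$. The operator $Y=U\Sigma^{-1/2}$ has range $W_m$ and satisfies $Y^*AY=I$, so the $1/\tau_i$ are the eigenvalues of $Y^*Y$. Therefore

$$\tau_i\ge\frac\lambda{16\gamma},\qquad\sum_i\frac1{\tau_i}=\sum_ja_j=\operatorname{Tr}(ZZ^*)\le\frac{16\gamma q}\lambda .$$

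The min-max principle gives $\sum_i\tau_i/(\tau_i+\mu)\le\mathcal N_D(\mu)$. Taking $\mu=\lambda$ yields $m\le17\gamma\,\mathcal N_D(\lambda)$. Summing the inequalities $1\le\tau_i/(\tau_i+\mu)+\mu/\tau_i$ yields $m\le\mathcal N_D(\mu)+16\gamma q\mu/\lambda$. □

## 4 Learning Rates with an A Priori Stopping Rule

We now apply Theorem 3 to a random sample $D$ of size $n$. From here on, constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $r,s,R,C_0,M$.

Let $T$ denote $L_K$ acting on $\mathcal H_K$, and $T_\lambda=T+\lambda I$. Then $\|f\|_\rho=\|T^{1/2}f\|_{HS}$ for $f\in\mathcal H_K^q$. By (3) we may take $f_\rho=T^{r-1/2}g_\rho$ with $g_\rho\in\mathcal H_K^q$ and $\|g_\rho\|\le R$.

**Theorem 4** *Assume (3), (4) and (5). There are constants $C_1$ and $C$ with the following property. Let $0<\delta<1$ satisfy $\varepsilon_{n,\delta}\le1$, put $\lambda=\varepsilon_{n,\delta}^{1/(2r)}$, and let $\hat m$ be the number of indices $j$ with $\sigma_j>C_1\lambda^{r+1/2}$. Then with confidence at least $1-\delta$, for $v\in\{0,1\}$,*

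$$\sup_{|c|=1}\big\|\langle c,f^{[v]}_{D,\hat m}-f_\rho\rangle\big\|_\rho^2\le\big\|T_\lambda^{1/2}(f^{[v]}_{D,\hat m}-f_\rho)\big\|^2\le C\varepsilon_{n,\delta}, \tag{14}$$

*and*

$$\hat m\le C\min\Big\{\big(q\,n^{\frac1{2r+s}}\big)^{\frac s{1+s}},\ n^{\frac s{2r+s}}\Big\}.$$

Thus a single number of components serves all combinations of the responses simultaneously. The proof uses the following known inequalities. We write $\|\phi\|_D^2=n^{-1}\sum_i|\phi(x_i)|^2$.

**Lemma 2** *Let $u\ge1$.*

*(i) For a fixed bounded function $\phi$, with probability at least $1-2e^{-u}$,*
$$\big|\|\phi\|_D-\|\phi\|_\rho\big|\le2\|\phi\|_\infty\sqrt{u/n}.$$

*(ii) With probability at least $1-2e^{-u}$, $\|A-T\|_{HS}\le4\sqrt{u/n}$.*

*(iii) If $n\mu\ge8$, then $T_\mu\preceq2A_\mu$ with probability at least $1-14\mathcal N(\mu)e^{-3n\mu/28}$.*

*(iv) Let $\zeta\in\mathbb R^n$ have independent coordinates with $Ee^{t\zeta_i}\le e^{M^2t^2/2}$ for all $t$, and let $\Phi$ be a linear map into a Hilbert space. With probability at least $1-e^{-u}$,*
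$$\|\Phi\zeta\|^2\le M^2\big(2\|\Phi\|_{HS}^2+3u\|\Phi\|^2\big).$$

*(v) Let $\zeta_1,\dots,\zeta_n$ be independent, identically distributed, centered vectors in a separable Hilbert space, with $\|\zeta_i\|\le B$ and $E\langle\zeta_i,h\rangle^2\le\tau^2$ for all unit vectors $h$. With probability at least $1-e^{-u}$, their mean satisfies*
$$\|\bar\zeta\|\le2E\|\bar\zeta\|+\tau\sqrt{2u/n}+2Bu/n .$$

Part (i) follows from Bernstein's inequality for $|\phi|^2$, and (ii) is in [2, Lemma 5.1]. Part (iii) is the operator Bernstein inequality of [15, Theorem 3.1 and Section 3.2], applied to $nT_\mu^{-1/2}(A-T)T_\mu^{-1/2}$ at level $n/2$. There the summands have norm at most $1/\mu$, and the variance operator has norm at most $n/\mu$ and trace at most $n\mathcal N(\mu)/\mu$. Parts (iv) and (v) follow from the main inequalities of [9] and [3].

*Proof of Theorem 4.* Write $\varepsilon=\varepsilon_{n,\delta}=\lambda^{2r}$ and $u=\log(10/\delta)$. Since $r\ge1/2$ and $n^{-1/(2r+s)}\le\lambda\le1$,

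$$\max\{1,\ \lambda^{-s},\ \bar q,\ \log(2/\delta)\}\le n\varepsilon\le n\lambda. \tag{15}$$

We use five events, each of probability at least $1-\delta/5$.

Apply Lemma 2(iii) with $\mu=C'\lambda$. By (15) the failure probability is at most $14C_0n\lambda\,e^{-3C'n\lambda/28}$, which is at most $\delta/5$ for a large constant $C'$. Together with Lemma 2(ii), this gives the first two events:

$$T_\mu\preceq2C'A_\mu\ \text{ for all }\mu\ge\lambda,\qquad\|A-T\|_{HS}\lesssim\lambda^r. \tag{16}$$

Put $\mu_*=\max\{\lambda,(\lambda/q)^{1/(1+s)}\}\le1$. For $\mu\in\{\lambda,\mu_*\}$, apply Lemma 2(i) to $\phi(x)=\|T_\mu^{-1/2}K_x\|_K\le\mu^{-1/2}$. On the two resulting events, (16) implies

$$\mathcal N_D(\mu)\lesssim\operatorname{Tr}(T_\mu^{-1}A)=\|\phi\|_D^2\lesssim\mathcal N(\mu)+\frac u{n\mu}\lesssim\mu^{-s}. \tag{17}$$

We claim that (16) also implies $\|A_\lambda^{-a}T^a\|\lesssim1$ for $a=r-1/2$.

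- If $r\le1$, apply the operator monotone function $t^{2a}$ to $T\preceq2C'A_\lambda$.
- If $1<r\le3/2$, then $\|A_\lambda^{-1}T\|\le1+\|A-T\|/\lambda\lesssim1$. So $T^2$ is dominated by a constant multiple of $A_\lambda^2$, and we apply $t^a$.
- If $r>3/2$, then $\|T^a-A^a\|_{HS}\le a\|T-A\|_{HS}\lesssim\lambda^a$.

Hence $\|A_\lambda^{1/2-r}f_\rho\|\lesssim1$.

The fifth event controls $\xi=b-Af_\rho=n^{-1}\sum_i(y_i-f_\rho(x_i))K_{x_i}$. Suppose first that $\bar q=q$. Condition on the inputs and let $\Phi\zeta=n^{-1}A_\lambda^{-1/2}\sum_i\zeta_iK_{x_i}$, so that $\Phi\Phi^*=A_\lambda^{-1}A/n$. Take a $1/2$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. For each $c$ in the net, apply Lemma 2(iv) to $\zeta_i=\langle c,y_i-f_\rho(x_i)\rangle$, with $u+q\log5$ in place of $u$. The operator norm is at most twice the maximum over the net, so

$$\|A_\lambda^{-1/2}\xi\|^2\lesssim\frac{\mathcal N_D(\lambda)+q+u}n\lesssim\varepsilon .$$

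If instead $|y|\le M$, apply Lemma 2(v) in the Hilbert–Schmidt norm to $\zeta_i=(y_i-f_\rho(x_i))T_\lambda^{-1/2}K_{x_i}$. Here $B=2M/\sqrt\lambda$ and $E\|\bar\zeta\|_{HS}^2\le4M^2\mathcal N(\lambda)/n$. We may take $\tau=2M$, because

$$E\langle\zeta_i,h\rangle_{HS}^2\le4M^2\|T_\lambda^{-1/2}h\|_\rho^2\le4M^2\|h\|_{HS}^2 .$$

By (15) and (16), again $\|A_\lambda^{-1/2}\xi\|^2\lesssim\varepsilon$.

Thus (8) holds for $f=f_\rho$ with $\Delta=C_2\lambda^r$, where $C_2$ is a constant. Take $C_1=2^{r+3/2}e^{64(2r+1)}C_2$. Theorem 3 and (16) give (14). Theorem 3 and (17) give

$$\hat m\lesssim\mu_*^{-s}=\min\{\lambda^{-s},(q/\lambda)^{s/(1+s)}\},$$

and the stated bound follows from $\lambda\ge n^{-1/(2r+s)}$. □

## 5 Proofs of the Main Results

To pass from Theorem 4 to cross-validation we use a standard hold-out argument, as in [5,13]. We state it for vector outputs.

**Lemma 3** *Assume (5), and let $n=N/2$ and $e_m=\pi_MPf^{[v]}_{D_1,m}-Pf_\rho$. With probability at least $1-\delta/2$,*

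$$\|e_{m^*}\|_\rho\le\min_m\|e_m\|_\rho+11M\sqrt{u/n},\qquad u=\log\frac{8(n+1)}\delta .$$

*Proof* Condition on $D_1$. There are at most $n+1$ functions $e_m$, and $|e_m|\le2M$. Put $\tau=M\sqrt{2u/n}$. Apply Lemma 2(i), and apply (5) conditionally on the validation inputs. With probability at least $1-4(n+1)e^{-u}$, every $m$ satisfies

$$\big|\|e_m\|_{D_2}-\|e_m\|_\rho\big|\le4M\sqrt{u/n},\qquad\Big|\frac1n\sum_{(x,y)\in D_2}\langle y-f_\rho(x),e_m(x)\rangle\Big|\le\tau\|e_m\|_{D_2}.$$

The definition of $m^*$ then gives

$$\|e_{m^*}\|_{D_2}^2-2\tau\|e_{m^*}\|_{D_2}\le\|e_m\|_{D_2}^2+2\tau\|e_m\|_{D_2}.$$

Hence $\|e_{m^*}\|_{D_2}\le\|e_m\|_{D_2}+2\tau$, and the lemma follows. □

*Proof of Theorem 1.*

*Step 1. The confidence bound.* Let $n=N/2$ and $\varepsilon=\varepsilon_{n,\delta/2}\asymp\varepsilon_{N,\delta}$. If $\varepsilon>1$, then (6) is trivial, since its left side is at most $4M^2$ and $s\le2r$.

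Otherwise apply Theorem 4 to $D_1$ with confidence $1-\delta/2$, and put $e=f^{[v]}_{D_1,\hat m}-f_\rho$. As an operator, the function $Pe$ has rank at most $p$. Also $\|T^{1/2}T_\lambda^{-1/2}\|_{HS}^2=\mathcal N(\lambda)$. Therefore

$$\|e_{\hat m}\|_\rho^2\le\|Pe\|_\rho^2\le\min\{p,\mathcal N(\lambda)\}\,\|T_\lambda^{1/2}e\|^2\lesssim\min\{p\varepsilon,\varepsilon^{1-s/(2r)}\}.$$

In Lemma 3 we have $u/n\lesssim\varepsilon$, because $\log N\lesssim N^{s/(2r+s)}$. This proves (6).

*Step 2. The bound in expectation.* Define $\lambda_*\le1$ by

$$\lambda_*^{2r}=\max\{N^{-2r/(2r+s)},\,q/N\}.$$

Considering the cases $q\le N^{s/(2r+s)}$ and $q>N^{s/(2r+s)}$ separately, we find

$$\lambda_*^{2r}=\frac{\max\{q,\lambda_*^{-s}\}}N,\qquad\Psi_{N,q}=\frac{q\lambda_*^{-s}}N=\min\{q,\lambda_*^{-s}\}\,\lambda_*^{2r}. \tag{18}$$

Now $\varepsilon_{N,\delta}\le(2+\log(2/\delta))\lambda_*^{2r}$. So for $p=q$ the right side of (6) is at most $C(2+\log(2/\delta))\Psi_{N,q}$. Integration over $\delta$ gives (7). □

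*Proof of Theorem 2(a).* Take $\lambda_*$ as in (18) and $d=\lceil\lambda_*^{-s}\rceil$. Let $\rho_X$ be uniform on $\{1,\dots,d\}$, and let $K$ be diagonal with $K(i,i)=\lambda_*d/2\le1$. Then $L_K=(\lambda_*/2)I$, and (4) holds with $C_0=2$. Let the noise be standard Gaussian in $\mathbb R^q$.

For an absolute constant $c_1$, at least half of the matrices $\Omega\in\{-1,1\}^{d\times q}$ satisfy $\|\Omega\|^2\le c_1(d+q)$ [20, Theorem 4.4.5]. A Hamming ball of radius $dq/4$ contains at most a fraction $e^{-dq/8}$ of all sign matrices. We can therefore choose at least $e^{dq/8}/2$ matrices with this norm bound and mutual Hamming distances at least $dq/4$.

Let $f_\Omega(i)$ be the $i$th row of $\tau\sqrt{d/N}\,\Omega$, for a constant $\tau>0$. By (18), for $|c|=1$,

$$\|\langle c,f_\Omega\rangle\|_\rho^2\le c_1\tau^2(d+q)/N\le3c_1\tau^2\lambda_*^{2r}.$$

For small $\tau$ this gives (3) with $R=1$, which in turn implies $|f_\Omega|\le1$.

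The squared $L^2_{\rho_X}$ distances between these functions are at least $\tau^2dq/N$. The Kullback–Leibler divergences between the laws of the samples are at most $2\tau^2dq$. Also $dq\ge N^{s/(2r+s)}\to\infty$. For small $\tau$, Fano's inequality [19, Chapter 2] therefore bounds the minimax risk below by a constant multiple of $dq/N\ge\Psi_{N,q}$. □

For part (b), we make the residual of the first response stay large until its noise has been fitted, so that NIPALS turns to the second response too late. It is classical that the residual of a conjugate gradient method can be a poor guide to stopping [8, Chapter 4]. The path used below is the usual slow example for gradient methods [16].

Let $\lambda=N^{-1/(2r+s)}$ and $J=\lceil N^\alpha\rceil$, where $\alpha>0$ is sufficiently small in terms of $r$ and $s$. Put

$$d=\lceil\lambda^{-s}J^{s/4}\rceil,\quad\beta=\frac{d^{1-1/s}}N,\quad\mu=\lambda J^{\frac s{8(2r+1)}},\quad g=J^{-\frac1{2s}},\quad z=\frac{J^{9/4}\sqrt\beta}g .$$

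The input space consists of three blocks. Each has probability $1/3$, spread uniformly over its points, and $K$ vanishes between different blocks.

1. The first block has points $0,\dots,J-1$, with $K(i,j)=\langle\phi_i,\phi_j\rangle$. Here $\phi_0=g\mathbf e_1$ and $\phi_j=g(\mathbf e_{j+1}-\mathbf e_j)$ for $j\ge1$, where the $\mathbf e_j$ are the standard basis of $\mathbb R^J$. The output is $(z,0)$ at the point $0$ and $(0,0)$ elsewhere.
2. The second block has $d$ points, and $K$ is diagonal with entries $d^{1-1/s}$. The output is $(\pm1,0)$, with a fair random sign.
3. The third block is one point, with $K=\mu$ and output $(0,(\mu/3)^r)$.

For large $N$ we have $K(x,x)\le1$, and $|y|\le1$ because $z\le J^{O(1)}N^{-1/2}$. By concavity,

$$t^s\mathcal N(t)\le\operatorname{Tr}L_K^s\le\sum_x\big(\rho_X(x)K(x,x)\big)^s\le3 .$$

The Cauchy–Schwarz inequality gives

$$\sum_j\langle w,\phi_j\rangle^2\ge g^2|w|^2/J^2,\qquad w\in\mathbb R^J. \tag{19}$$

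So $L_K\succeq g^2/(3J^3)$ on the first block. The first coordinate of $L_K^{-r}f_\rho$ thus has norm at most $z(3J^3/g^2)^r\le1$. The second has norm $3^{-1/2}$ and disjoint support. Hence $\rho$ is admissible.

Let $\hat p_x$ and $\bar y_x$ be the empirical frequency and the mean observed output at $x$. Consider the event

$$\frac23\le\frac{\hat p_x}{\rho_X(x)}\le\frac43\ \text{ for all }x,\qquad\frac d{2N}\le\mathcal E:=\sum_{x\in\text{block }2}\hat p_x|\bar y_x|^2\le\frac{2d}N. \tag{20}$$

Its probability tends to one. The first condition follows from Chernoff's bound, since $d,J\le N^{3/4}$. The second follows from Chebyshev's inequality: given inputs satisfying the first, the variables $N\hat p_x|\bar y_x|^2$ are independent, with mean $1$ and variance at most $2$.

Let $b'$ and $b''$ be the two coordinates of $b$. Let $\mathcal K_k=\operatorname{span}\{b',Ab',\dots,A^{k-1}b'\}$, let $f_k$ be the least squares fit of the first response in $\mathcal K_k$, and put $\chi_k=b'-Af_k$. The following estimate is proved in the appendix.

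**Proposition 2** *For large $N$, on the event (20), $\|\chi_k\|_K^2\gtrsim\sqrt J\,\beta$ for $0\le k\le J$.*

*Proof of Theorem 2(b).* Work on the event (20). We have $\sqrt J\beta\gtrsim J^{1/4}\lambda^{2r+1}$, while $\|b''\|_K^2\le\mu^{2r+1}=J^{s/8}\lambda^{2r+1}$. So for large $N$, $\|\chi_k\|_K>\|b''\|_K$ for all $k\le J$.

If $\widetilde W_k=\mathcal K_k$, the NIPALS residual has the orthogonal columns $\chi_k$ and $b''$. For $k\le J$ its leading left singular vector is then proportional to $\chi_k$. By induction, $\widetilde W_m=\mathcal K_m$ for $m\le J+1$. These spaces vanish on the third block, so

$$\|\pi_1\tilde f_{D,m}-f_\rho\|_\rho^2\gtrsim\mu^{2r}\ge J^{s/16}\lambda^{2r},\qquad m\le J+1. \tag{21}$$

Now let $m>J+1$. By (19) and (20), the eigenvalues of $A$ lie in $[t_1,1]$ on the first block and in $[t_2/2,t_2]$ on the second, where

$$t_1=\frac{2g^2}{9J^3},\qquad t_2=\frac49d^{-1/s}\le\lambda\le t_1. \tag{22}$$

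Let $\psi$ be the polynomial of degree $J+1$ with $\psi(0)=1$ whose zeros are $t_2$ and the $J$ eigenvalues from the first block. Then $|\psi|\le1/2$ on $[t_2/2,t_2]$.

The function $A^{-1}b'$ interpolates the first coordinates of the $\bar y_x$. Its squared empirical distance from $A^{-1}(I-\psi(A))b'\in\mathcal K_{J+1}\subset\widetilde W_m$ is $\|A^{-1/2}\psi(A)b'\|_K^2\le\mathcal E/4$. For the second response, the zero function has squared empirical error at most $\mu^{2r}\le J^{s/8}\lambda^{2r}=o(\mathcal E)$. Hence the least squares fit satisfies

$$\sum_x\hat p_x|\tilde f_{D,m}(x)-\bar y_x|^2\le\mathcal E/2 .$$

The same holds for $\pi_1\tilde f_{D,m}$, since $|\bar y_x|\le1$. On the second block $f_\rho=0$, so the triangle inequality and (20) give

$$\|\pi_1\tilde f_{D,m}-f_\rho\|_\rho^2\ge\tfrac34(1-2^{-1/2})^2\,\mathcal E\gtrsim J^{s/4}\lambda^{2r}.$$

Together with (21), this proves the claim with $\eta=\alpha s/20$. □

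## 6 Appendix

It remains to prove the two propositions.

*Proof of Proposition 1.* We may assume $m\ge1$. For $l=0,1,\dots$ put

$$\theta_l^2=(6/5)^l\theta^2,\qquad\lambda_l=(6/5)^{l/\gamma}\lambda,\qquad I_l=\{j:\theta_l<\sigma_j\le\theta_{l+1}\}.$$

The sets $I_l$ partition $\{1,\dots,m\}$, and larger $l$ corresponds to earlier components. Denote the corresponding blocks by $U_l$, $Z_l$, $\Sigma_l$ and $V_{kl}$. Put $z_l=\|Z_l\|$, with empty blocks having norm zero. We shall use

$$\frac{12}5\sum_{k>l}\frac{\lambda_l}{\lambda_k}\le\frac{12\gamma}{5\log(6/5)}\le\frac{27\gamma}2,\qquad\frac{12}5\sum_{k\ge l}\frac{\lambda_l}{\lambda_k}\le16\gamma. \tag{23}$$

*Step 1. Block estimates.* By (12), $V_{kl}=0$ for $k<l$. For $k>l$,

$$V_{kl}=Z_k^*Z_l-\Sigma_k^{-1}Z_k^*Z_l\Sigma_l,\qquad\text{so}\qquad\|V_{kl}\|\le2z_kz_l .$$

Let $Q_t$ be the coordinate projection onto $\{j\in I_l:\sigma_j^2>t\}$. Comparing entries with (10) and (12), we get

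$$U_l^*U_l=\int_0^\infty Q_tZ_l^*Z_lQ_t\,dt,\qquad V_{ll}=\Sigma_l^{-1}\int_{\theta_l^2}^{\theta_{l+1}^2}Q_tZ_l^*Z_l(I-Q_t)\,dt .$$

The first integrand is positive semidefinite, and $Q_t=I$ for $t\le\theta_l^2$. Hence

$$\theta_lz_l\le\|U_l\|,\qquad\|V_{ll}\|\le z_l^2/5. \tag{24}$$

*Step 2. A Gronwall inequality.* Suppose that $l\ge0$ and $\mu>0$ satisfy

$$\mu z_k^2\le\frac{12}5\,\frac{\lambda_l}{\lambda_k}\qquad\text{for all }k\ge l. \tag{25}$$

Put $u_k=\|F_\mu U_k\|$ and $S_k=\|F_\mu b\|+2\mu\sum_{i\ge k}z_iu_i$. Apply $F_\mu$ to the $k$th block of columns in (12). Since $\|AF_\mu\|\le\mu$, Step 1 gives

$$u_k\le z_kS_{k+1}+\frac{\mu z_k^2}5u_k .$$

For $k\ge l$ the last coefficient is less than $1/2$. Thus $u_k\le2z_kS_{k+1}$ and $S_k\le(1+4\mu z_k^2)S_{k+1}$. For large $k$ we have $S_k=\|F_\mu b\|$. By (23) and (25),

$$u_l\le2e^{54\gamma}z_l\|F_\mu b\|,\qquad2\mu\sum_{k\ge l}z_ku_k\le e^{64\gamma}\|F_\mu b\|. \tag{26}$$

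On the other hand, $U_l^*AU_l=\Sigma_l$ implies $\|F_\mu^\perp U_l\|^2\le\theta_{l+1}^2/\mu$. Combining this with (24), (26) and (13), we obtain

$$z_l^2\le\frac{\|U_l\|^2}{\theta_l^2}\le\frac{z_l^2}4\Big(\frac{\max\{\lambda,\mu\}}{\lambda_l}\Big)^\gamma+\frac6{5\mu}. \tag{27}$$

*Step 3. The extremal block.* Choose $l$ to maximize $\lambda_lz_l^2$, and put $\mu=12/(5z_l^2)$. Then (25) holds by maximality, and the last term in (27) equals $z_l^2/2$. So (27) forces $\max\{\lambda,\mu\}>\lambda_l$. Since $\lambda\le\lambda_l$, this means $\mu>\lambda_l$, that is, $\lambda_lz_l^2<12/5$. By maximality again,

$$z_k^2\le\frac{12}{5\lambda_k}\qquad\text{for all }k\ge0. \tag{28}$$

*Step 4. Conclusion.* By (23) and (28), $\|Z\|^2\le\sum_kz_k^2\le16\gamma/\lambda$.

By (28), condition (25) holds for every $l$ with $\mu=\lambda_l$. Then (27) gives $\|U_l\Sigma_l^{-1/2}\|^2\le9/(5\lambda_l)$. Summing over $l$, we get $\|U\Sigma^{-1/2}\|^2\le16\gamma/\lambda$.

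Finally take $l=0$ and $\mu=\lambda$. We have $\|\Sigma^{-1}\|\,\|G_m\|\le1$, so (11), (26) and (13) yield

$$\|F_\lambda f_m^{[v]}\|\le2\sum_kz_ku_k\le\theta/\lambda .\qquad\square$$

*Proof of Proposition 2.* Let $\nu$ be the spectral measure of $A$ at $b'$, so that $\int\psi^2d\nu=\|\psi(A)b'\|_K^2$. Write $\nu=\nu_1+\nu_2$ according to the first two blocks. By (20), the mass $\omega$ of $\nu_2$ satisfies $\omega\asymp\beta$. Put

$$\Lambda_k=\min\Big\{\int\psi^2d\nu:\ \deg\psi\le k,\ \psi(0)=1\Big\},$$

and define $\Lambda_k'$ in the same way from $\nu_1$.

Suppose $\Lambda_k>0$. The residuals $\chi_0,\dots,\chi_k$ are then nonzero and orthogonal, and their affine combinations are exactly the vectors $\psi(A)b'$ with $\deg\psi\le k$ and $\psi(0)=1$. This gives the classical identity

$$1/\Lambda_k=\sum_{i\le k}\|\chi_i\|_K^{-2}. \tag{29}$$

It therefore suffices to show that $\Lambda_J>0$ and that the increments of the sequence $0,1/\Lambda_0,\dots,1/\Lambda_J$ are $\lesssim1/(\sqrt J\beta)$.

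Consider the first block alone. There $A$ is tridiagonal with nonzero off-diagonal entries, and the initial vector is a multiple of $\mathbf e_1$. So the $k$th Krylov space is spanned by $\mathbf e_1,\dots,\mathbf e_k$.

Let $k<J$. A function in this space has zero error at the points beyond $k$, and its errors at $0,\dots,k$ are arbitrary numbers with sum $z$. The least squares errors are therefore proportional to $1/\hat p_j$. The residual of the normal equation is

$$zg\Big(\sum_{j\le k}\hat p_j^{-1}\Big)^{-1}\mathbf e_{k+1},$$

whose squared norm is $\asymp J^{5/2}\beta/(k+1)^2$. By (29) for $\nu_1$, the numbers $\Gamma_k=1/\Lambda_k'$, with $\Gamma_{-1}=0$, satisfy

$$0\le\Gamma_k-\Gamma_{k-1}\lesssim\frac1{\sqrt J\beta}\quad(k<J),\qquad\Gamma_{J-1}\asymp\frac{\sqrt J}\beta. \tag{30}$$

Moreover $\Lambda_J'=0$ and $\Lambda_0\asymp J^{5/2}\beta$.

We next show that

$$\Lambda_k'+(1-1/J)\omega\le\Lambda_k\le\Lambda_k'+\omega,\qquad0\le k\le J. \tag{31}$$

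The polynomial attaining $\Lambda_k'$ is an orthogonal polynomial for $t\,d\nu_1(t)$, so its zeros lie in $[t_1,1]$. By (22) it takes values in $[0,1]$ on the support of $\nu_2$. This proves the upper bound.

For the lower bound, let $\psi(t)=1-t\varphi(t)$ attain $\Lambda_k$. Then $\deg\varphi<J$ and $\int\varphi^2d\nu_1\le4\Lambda_0/t_1^2$. Expand $\varphi$ in the orthonormal polynomials of $\nu_1$. Their absolute values are nonincreasing on $[0,t_1]$, and their squares at $0$ sum to $\Gamma_{J-1}$. So for $0\le t\le t_2$,

$$|1-\psi(t)|\le\frac{2t_2}{t_1}\sqrt{\Gamma_{J-1}\Lambda_0}\le\lambda J^{O(1)}\le\frac1{2J},$$

provided $\alpha$ is small and $N$ is large. This proves (31).

By (31), $1/\Lambda_k$ differs from $1/(\Lambda_k'+\omega)$ by at most $2/(J\omega)$. For $k<J$ the latter equals $\Gamma_k/(1+\omega\Gamma_k)$, whose increments are at most those of $\Gamma_k$. At $k=J$ its increment is

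$$\frac1\omega-\frac{\Gamma_{J-1}}{1+\omega\Gamma_{J-1}}\le\frac1{\omega^2\Gamma_{J-1}}.$$

By (30), all these quantities are $\lesssim1/(\sqrt J\beta)$, as required. □
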